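# On Conically Ordered Partitions of Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of splitting the ground set of a matroid into $k$ independent sets, subject to a constraint in the ordering of a convex cone. Each element carries a vector of the cone, and the size of that vector is measured by the gradient of a barrier function. We assume that the barrier is *cone-consistent* in the sense of Zhang, as every self-concordant barrier is. We prove that if a partition into $k$ independent sets exists at all, then there is one in which the sum over each part is bounded by $50/k$ times the total, plus a term proportional to the largest size. The bound does not depend on the matroid, the dimension or the barrier parameter. In particular, if positive semidefinite matrices of trace at most $\epsilon$ sum to the identity and are indexed by a disjoint union of $k$ bases of an arbitrary matroid, then the index set can be repartitioned into $k$ bases, each with a sum of norm $O(1/k+\epsilon)$. Up to absolute constants, this is the Kadison–Singer partition theorem with an exact matroid constraint. The proof is topological and gives existence only. Cone-consistency forces certain spaces of partial solutions to be highly connected, and a fixed point argument on a blocking polyhedron then produces the partition.

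**Keywords:** conic ordering, cone-consistent barriers, matroid partition, Kadison–Singer problem, blocking polyhedra.

# 1 The problem formulation

Fix a closed convex cone $\mathcal K\subseteq\mathfrak R^l$ with nonempty interior, and write $a\preceq_{\mathcal K}b$ for $b-a\in\mathcal K$. Let $M$ be a matroid on a finite set $E$, and let $h_{ej}\in\mathcal K$ for $e\in E$ and $j=1,\dots,k$. Given $h_0\in\mathcal K$, we are interested in the problem

$$
(P_{\mathcal K})\qquad
\begin{aligned}
&\text{find}&&\text{a partition } E=I_1\cup\dots\cup I_k\\
&\text{subject to}&& I_j \text{ is independent in } M,\quad j=1,\dots,k\\
&&&\sum_{j=1}^k\sum_{e\in I_j}h_{ej}\preceq_{\mathcal K}h_0 ,
\end{aligned}
$$

where empty parts are allowed. This is an integer version of the conically ordered convex program of Zhang [25].

Suppose that $E$ has some partition into $k$ independent sets. Averaging its $k$ cyclic relabelings gives a fractional partition with load $\frac1k\sum_{e,j}h_{ej}$. We ask how much larger the load of an actual partition has to be.

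If $M$ is the free matroid and $\mathcal K$ is a product of $k$ semidefinite cones, this question contains the Kadison–Singer problem. If $M$ has rank one and $|E|=k$, it is an assignment problem with conic costs. If $E$ is a disjoint union of $k$ bases, then every $I_j$ must be a basis, and the matroid constraint has no slack.

By a *barrier* for $\mathcal K$ we mean a convex $C^2$ function $F$ on $\operatorname{int}\mathcal K$ that tends to $+\infty$ at every boundary point. Our only further requirement is the following property, introduced in [25].

**Condition 1.1** *The barrier $F$ is $\kappa$-consistent with $\mathcal K$, where $\kappa>0$. That is,*

$$
\left(\nabla^2F(x)[h,h]\right)^{1/2}\le-\kappa\nabla F(x)[h]\qquad\text{for all } x\in\operatorname{int}\mathcal K,\ h\in\mathcal K .
$$

Every self-concordant barrier for $\mathcal K$, in the standard normalization, satisfies Condition 1.1 with $\kappa=1$; see Theorem 5.1.14 of [20]. (The function $B_h$ offered in [25] as a counterexample stays bounded along a path to the boundary of its cone, so it is not a barrier.) Hence every pointed $\mathcal K$ has a 1-consistent barrier, by [21].

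Self-concordance is not necessary, however. For $p\ge2$ let $P(x)=x_0^p-\sum_{i\ge 1}|x_i|^p$ on the $p$-norm cone. Then $P^{1/p}$ is concave, and Hölder's inequality gives $\nabla P(x)[h]\ge0$ and $\nabla^2P(x)[h,h]\ge0$ for $x,h$ in the cone. Thus $-\log P$ is a 1-consistent barrier. The three-dimensional case with $p=4$ appears in [25].

Our main result is as follows.

**Theorem 1.1** *Suppose that $F$ satisfies Condition 1.1, and that $E$ has a partition into $k$ independent sets of $M$. Let $z\in\operatorname{int}\mathcal K$ and $\epsilon>0$ be such that $-\nabla F(z)[h_{ej}]\le\epsilon$ for all $e$ and $j$. Then $E$ has a partition into independent sets $I_1,\dots,I_k$ with*

$$
\sum_{j=1}^k\sum_{e\in I_j}h_{ej}\ \preceq_{\mathcal K}\ \frac{50}{k}\sum_{j=1}^k\sum_{e\in E}h_{ej}+2000\,\kappa^2\epsilon\,z .
$$

**Corollary 1.2** *Let $F$, $M$ and $z$ be as in Theorem 1.1, and let $h_e\in\mathcal K$ satisfy $-\nabla F(z)[h_e]\le\epsilon$ for all $e\in E$. Then $E$ has a partition into independent sets $I_1,\dots,I_k$ with*

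$$
\sum_{e\in I_j}h_e\ \preceq_{\mathcal K}\ \frac{50}{k}\sum_{e\in E}h_e+2000\,\kappa^2\epsilon\,z,\qquad j=1,\dots,k .
$$

**Proof.** The barrier $\sum_jF(x_j)$ is $\kappa$-consistent with $\mathcal K^k$. Apply Theorem 1.1 at the point $(z,\dots,z)$, where $h_{ej}$ has $h_e$ in block $j$ and zeros elsewhere. **Q.E.D.**

For instance, take $F=-\log\det$ and $z=I$. If $H_e\succeq0$, $\operatorname{tr}H_e\le\epsilon$ and $\sum_eH_e\preceq I$, then the parts satisfy

$$
\Big\|\sum_{e\in I_j}H_e\Big\|\le\frac{50}{k}+2000\,\epsilon,\qquad j=1,\dots,k. \tag{1}
$$

Both terms are needed up to constants, already for $1\times1$ matrices.

For the free matroid and matrices of rank one, Marcus, Spielman and Srivastava [18] solved the Kadison–Singer problem by proving (1) with the better bound $(k^{-1/2}+\epsilon^{1/2})^2$. Brändén [9] extended their theorem to higher ranks and to hyperbolicity cones. Recent proofs for matrices avoid interlacing polynomials, and some are algorithmic; see [3, 12, 17].

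With a matroid present, Harvey and Olver [15] find a single basis, losing a factor that grows with the dimension; see also the concentration inequalities in [11]. Anari and Oveis Gharan [5] find a single basis without this loss, given a strongly Rayleigh distribution with small marginals. For one scalar weight, partitions into bases can be balanced much more precisely than in (1); see [6]. An early result in the same spirit, for partition matroids and graph constraints, is Alon's theorem on the strong chromatic number [4].

For general cones, barriers are used in [24, 13] to obtain sparse *reweightings* of a sum. Condition 1.1 with $\kappa=1$ makes $e^{-F}$ convex along the directions of $\mathcal K$, and this kind of separate convexity also underlies the $\ell_1$ sparsifiers of [23].

To our knowledge, (1) for arbitrary matroids is new. It does not follow from repeatedly removing one good basis, since the remainder need not split into $k-1$ bases. We do not obtain a factor close to 1 in place of 50, nor a polynomial-time algorithm.

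The proof has three steps. Section 2 derives a connectivity theorem from Condition 1.1. Section 3 turns it into a rounding theorem for any set family whose blocking polyhedron has bounded faces of small dimension. Section 4 establishes this dimension bound for matroid partitions.

# 2 Cone-consistency and connectivity

In this section $F$ satisfies Condition 1.1, $z\in\operatorname{int}\mathcal K$, and $V$ is a finite set. For each $v\in V$ we are given $h_v\in\mathcal K$ with $-\nabla F(z)[h_v]\le\epsilon$, and a number $0<\beta_v\le1/2$. For $W\subseteq V$ we write $\beta(W)=\sum_{v\in W}\beta_v$, and similarly for other vectors. We regard $\mathfrak R^W$ as the subspace of $\mathfrak R^V$ of vectors vanishing outside $W$.

Put $\zeta:=10^{-4}$ and $\theta:=2000\kappa^2\epsilon$. On the open convex set

$$
U:=\Big\{u\in\mathfrak R^V\ \Big|\ u_v>-2\beta_v\text{ for all }v,\quad z-\theta^{-1}\sum_vu_vh_v\in\operatorname{int}\mathcal K\Big\},
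$$

which contains $0$, define $G(u):=\kappa^2F(z-\theta^{-1}\sum_vu_vh_v)$. Condition 1.1 gives

$$
\partial_vG\ge0,\qquad \partial_v^2G\le(\partial_vG)^2,\qquad \partial_vG(0)\le5\zeta. \tag{2}
$$

We think of $v$ as selected when $u_v=1$. If $u\in U$ and $u_v=1$ for all $v\in S$, then

$$
\sum_{v\in S}h_v\ \preceq_{\mathcal K}\ \sum_{v\in V}(u_v+2\beta_v)h_v\ \preceq_{\mathcal K}\ \theta z+2\sum_{v\in V}\beta_vh_v. \tag{3}
$$

Write $t_+=\max\{t,0\}$ and $s(u):=\sum_vu_v$. The function

$$
\omega_v(t):=\frac{(-\beta_v-t)_+^3}{t+2\beta_v},\qquad t>-2\beta_v,
$$

is convex and $C^2$. It vanishes for $t\ge-\beta_v$ and tends to $+\infty$ as $t\downarrow-2\beta_v$. Let

$$
H(u):=\left[G(u)-G(0)-\nabla G(0)^Tu\right]+\sum_v\omega_v(u_v)+41\zeta\left(\sqrt{1+s(u)^2}-1\right).
$$

Each of the three terms is convex, nonnegative, and zero at the origin. Our potential function is the nonconvex function

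$$
\Phi(u):=H(u)-\zeta\|u\|^2 .
$$

Since $F$ and the $\omega_v$ are barriers, the set $\{u\in U\mid u\le\mathbf 1,\ \Phi(u)\le a\}$ is compact for every $a$. For $W\subseteq V$ define

$$
\begin{aligned}
Z_W&:=\{u\in U\cap\mathfrak R^W\mid u\le\mathbf 1,\ \Phi(u)<5\zeta\beta(W)\},\\
X_W&:=\{u\in Z_W\mid u_v=1\text{ for some }v\in W\}.
\end{aligned}
$$

Clearly $X_{W'}\subseteq X_W$ whenever $W'\subseteq W$.

**Lemma 2.1** *Suppose that $\beta(W)\ge4$ and $u\in Z_W$. Then $tu\in Z_W$ for $0\le t\le1$. Moreover, the set $J(u):=\{v\in W\mid u_v>-\beta_v\}$ has at least $\beta(W)/3$ elements.*

**Proof.** Write $m=\beta(W)$ and $s=s(u)$. Since $u_v^2\le|u_v|\le u_v+4\beta_v$, we have $\|u\|^2\le s+4m$. Therefore

$$
41\zeta(|s|-1)\le H(u)<5\zeta m+\zeta(|s|+4m).
$$

This gives $40|s|<9m+41\le20m$. Hence $|s|<m/2$ and $\|u\|^2<5m$.

By convexity $H(tu)\le tH(u)$, so for $0<t\le1$,

$$
\Phi(tu)\le t\Phi(u)+t(1-t)\zeta\|u\|^2<5\zeta m(2t-t^2)\le5\zeta m .
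$$

Also $\Phi(0)=0$, which proves the first claim. The second follows from

$$
m/2<s+m=\sum_{v\in W}(u_v+\beta_v)\le\tfrac32|J(u)| .
$$

**Q.E.D.**

We intend to move points of $Z_W$ into $X_W$ by a gradient flow. To make the flow cross the hyperplanes $u_v=1$ transversally, we subtract a small but steep term from $\Phi$. For $0<\mu\le1/8$ and $R>0$ let

$$
\chi(t):=\mu e^{R(t-1)},\qquad \Psi_0(u):=\Phi(u)-\sum_{v\in W}\chi(u_v),\qquad u\in U\cap\mathfrak R^W. \tag{4}
$$

The next lemma is the step that uses cone-consistency.

**Lemma 2.2** *Suppose that $\beta(W)\ge4$. At every critical point $u\in Z_W$ of $\Psi_0$, the Hessian $\nabla^2\Psi_0(u)$ has at least $\beta(W)/4-1$ negative eigenvalues.*

**Proof.** Let $J=J(u)$ and $v\in J$. Since $\omega_v$ vanishes near $u_v$, the equation $\partial_v\Psi_0(u)=0$ reads

$$
\partial_vG(u)=\partial_vG(0)-41\zeta\frac{s(u)}{\sqrt{1+s(u)^2}}+2\zeta u_v+\chi'(u_v).
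$$

Thus $0\le\partial_vG(u)\le50\zeta+\chi'(u_v)$. On $(-\infty,1]$ we have $(\chi')^2=\chi\chi''\le\chi''/8$. By (2),

$$
\partial_v^2G(u)\le5000\zeta^2+2\chi'(u_v)^2\le\tfrac14\left(2\zeta+\chi''(u_v)\right).
$$

Let $A\succeq0$ be the $J\times J$ block of $\nabla^2G(u)$, and let $D$ be the diagonal matrix with entries $2\zeta+\chi''(u_v)$, $v\in J$. We have shown that $\operatorname{tr}(D^{-1/2}AD^{-1/2})\le|J|/4$. At most $|J|/4$ eigenvalues of this matrix can be 1 or larger. So $A-D$ is negative definite on a subspace of $\mathfrak R^J$ of dimension at least $3|J|/4$.

The $J\times J$ block of $\nabla^2\Psi_0(u)$ is $A-D$ plus a multiple of $\mathbf 1\mathbf 1^T$. It is therefore negative definite on a subspace of dimension at least $3|J|/4-1$. Lemma 2.1 completes the proof. **Q.E.D.**

Passing from a trace bound to a large subspace of good directions is familiar in discrepancy theory; see e.g. [22]. Here we use the dimension of that subspace as a Morse index, as in the Morse-theoretic proof of the Lefschetz theorem [19].

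Let $\mathbb D^d$ be the closed unit ball of $\mathfrak R^d$, with $\partial\mathbb D^0=\emptyset$. For $d=0$ the next theorem says that $X_W$ is nonempty.

**Theorem 2.3** *Let $W\subseteq V$, and let $d\ge0$ be an integer with $d+1<\beta(W)/4$. Then every continuous map $f:\partial\mathbb D^d\to X_W$ extends to a continuous map $\mathbb D^d\to X_W$.*

**Proof.** We work in $\mathfrak R^W$ and put $N=|W|$. Extend $f$ by $f(0)=0$ and $f(tx)=tf(x)$ for $x\in\partial\mathbb D^d$, $0\le t\le 1$. By Lemma 2.1 the image lies in $Z_W$. Choose $a_1<a_2<5\zeta\beta(W)$ such that $\Phi\circ f<a_1$, and let

$$
C:=\{u\in Z_W\mid\Phi(u)\le a_2\},\qquad O:=\{u\in C\mid\Phi(u)<a_1\}.
$$

The set $C$ is compact. In (4) choose $\mu$ with $(N+2)\mu<a_2-a_1$, and then $R$ with $\mu R>\max_C\|\nabla\Phi\|$.

By Lemma 2.2 and compactness, every function $\Psi$ sufficiently close to $\Psi_0$ in the $C^2$ norm on $C$ has the following properties on $C$:

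(a) $\Phi-(N+1)\mu\le\Psi\le\Phi+\mu$;

(b) $\partial_v\Psi(u)<0$ whenever $u_v=1$;

(c) at each critical point, $\nabla^2\Psi$ has more than $d$ negative eigenvalues.

Choose such a $\Psi$ that is a polynomial. By Sard's theorem, after adding a small linear function we may assume that all its critical points are nondegenerate.

Consider a trajectory of $\dot u=-\nabla\Psi(u)$ starting in $O$. While it remains in $C$, (a) gives $\Phi<a_1+(N+2)\mu<a_2$. Hence it stays in $C$ at least until it meets the set $\{\max_vu_v=1\}$. There are two cases.

If it meets that set, then its first point there belongs to $X_W$. By (b) we have $\max_vu_v>1$ immediately afterwards. So all nearby starting points in $O$ also reach the set, and the hitting time is continuous.

If it never meets that set, then it stays in $C$ and converges to one of the finitely many critical points in $C$. Let $\Sigma\subseteq O$ be the set of these starting points. By (c) and the stable manifold theorem, $\Sigma$ is contained in a countable union of smooth submanifolds of dimension less than $N-d$.

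The first case shows that $\Sigma$ is closed in $O$, and that the hitting map $\pi:O\setminus\Sigma\to X_W$ is continuous. This map fixes every point of $O\cap X_W$.

It remains to move $f$ off $\Sigma$. The set $f^{-1}(\Sigma)$ is a compact subset of the open ball, and $f$ maps the open ball into the interior of $O$. Take a compact neighborhood $Q$ of $f^{-1}(\Sigma)$ in the open ball. Approximate $f$ uniformly by a map $\tilde f$ that is smooth near $Q$ and equals $f$ near $\partial\mathbb D^d$. Let $\lambda$ be a continuous cutoff function equal to 1 on $Q$ and to 0 near $\partial\mathbb D^d$.

If the approximation is close and $\xi\in\mathfrak R^W$ is small, then $\tilde f+\lambda\xi$ takes values in $O$ and avoids $\Sigma$ outside $Q$. On $Q$ it meets $\Sigma$ only if $\xi\in\Sigma-\tilde f(Q)$. This set has measure zero, because it is covered by countably many smooth images of manifolds of dimension less than $N$. For a small $\xi$ outside it, $\pi\circ(\tilde f+\lambda\xi)$ is the required extension. **Q.E.D.**

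# 3 A fixed point approach

Connectivity is a known source of combinatorial existence theorems. It was used for transversals by Aharoni and Haxell [2], for matroid bases by Aharoni and Berger [1], and for colorful Helly theorems by Kalai and Meshulam [16]. We adapt this idea to a general set family, using its blocking polyhedron [14] as the parameter space.

Let $\mathcal S$ be a nonempty family of subsets of $V$. For $c\in\mathfrak R^V_+$ put

$$
\phi(c):=\min_{S\in\mathcal S}c(S),\qquad \mathcal B:=\{c\in\mathfrak R_+^V\mid\phi(c)\ge1\}.
$$

All faces below are nonempty. The points in the relative interior of a face $\sigma$ of $\mathcal B$ have a common support, which we denote by $W(\sigma)$. If $\sigma'\subseteq\sigma$, then $W(\sigma')\subseteq W(\sigma)$.

Let $c$ be in the relative interior of $\sigma$. A recession direction of $\sigma$ is a nonnegative vector, supported in $W(\sigma)$, that vanishes on every $S\in\mathcal S$ with $c(S)=1$. Hence $\sigma$ is bounded if and only if

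$$
\text{every } v\text{ with } c_v>0\text{ belongs to some } S\in\mathcal S\text{ with } c(S)=1. \tag{5}
$$

Let $\mathcal B_0$ be the union of the bounded faces. It is compact.

There is a continuous map $\rho:\mathcal B\to\mathcal B_0$ with $\rho(c)\le c$. To construct it, go through the elements $v\in V$ in a fixed order, and replace the current value of $c_v$ by

$$
\max\Big(\{0\}\cup\{1-c(S\setminus\{v\})\mid v\in S\in\mathcal S\}\Big).
$$

Each step is continuous, does not increase $c_v$, and stays in $\mathcal B$. After the step, either $c_v=0$ or $v$ lies in a set $S\in\mathcal S$ with $c(S)=1$. Later steps preserve this, so the final vector satisfies (5).

**Lemma 3.1** *Suppose that $\emptyset\notin\mathcal S$. Let $X$ be a topological space and $g:X\to\mathfrak R^V_+$ a continuous map. Suppose that each bounded face $\sigma$ of $\mathcal B$ is assigned a subspace $X_\sigma\subseteq X$ such that*

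*(i) $X_{\sigma'}\subseteq X_\sigma$ whenever $\sigma'\subseteq\sigma$;*

*(ii) for $d=\dim\sigma$, every continuous map $\partial\mathbb D^d\to X_\sigma$ extends continuously to $\mathbb D^d\to X_\sigma$;*

*(iii) for every $x\in X_\sigma$ there is $v\in W(\sigma)$ with $g_v(x)=0$.*

*Then there are $x\in X$ and $S\in\mathcal S$ such that $g_v(x)=0$ for all $v\in S$.*

**Proof.** By (i), (ii) and induction on the dimension of the faces, there is a continuous map $f:\mathcal B_0\to X$ with $f(\sigma)\subseteq X_\sigma$ for every bounded face $\sigma$.

If the conclusion fails, then $\phi\circ g>0$ on $X$, and

$$
c\ \longmapsto\ \frac{g(f(\rho(c)))}{\phi(g(f(\rho(c))))}
$$

maps the nonempty convex set $\mathcal B$ continuously into a compact subset of itself. By Brouwer's theorem it has a fixed point $c$.

Let $\sigma$ be the face containing $\rho(c)$ in its relative interior. By (iii), $g_v(f(\rho(c)))=0$ for some $v\in W(\sigma)$, and so $c_v=0$. But $c_v\ge\rho(c)_v>0$, a contradiction. **Q.E.D.**

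**Condition 3.1** *The vector $y\in\mathfrak R^V_+$ satisfies $\dim\sigma+1\le y(W(\sigma))$ for every bounded face $\sigma$ of $\mathcal B$.*

**Theorem 3.2** *Suppose that $F$ satisfies Condition 1.1 and $y$ satisfies Condition 3.1. Let $z\in\operatorname{int}\mathcal K$ and $\epsilon>0$, and let $h_v\in\mathcal K$ satisfy $-\nabla F(z)[h_v]\le\epsilon$ for all $v\in V$. Then there is $S\in\mathcal S$ with*

$$
\sum_{v\in S}h_v\ \preceq_{\mathcal K}\ 10\sum_{v\in V}y_vh_v+2000\,\kappa^2\epsilon\,z .
$$

**Proof.** Increasing $y$ preserves Condition 3.1. Since $\mathcal S$ is finite and $\mathcal K$ is closed, a limiting argument allows us to assume $y>0$.

Let $V_0=\{v\mid y_v<1/10\}$. For $v\notin V_0$ we have $h_v\preceq_{\mathcal K}10y_vh_v$, so it suffices to treat the family $\{S\cap V_0\mid S\in\mathcal S\}$ on $V_0$. If this family contains the empty set, we are done. Otherwise its blocking polyhedron is the face $\mathcal B\cap\mathfrak R^{V_0}$ of $\mathcal B$, and Condition 3.1 is inherited. Thus we may assume $V=V_0$ and $\emptyset\notin\mathcal S$.

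Apply the construction of Section 2 with $\beta=5y$. In Lemma 3.1 take

$$
X=X_V,\qquad X_\sigma=X_{W(\sigma)},\qquad g(u)=\mathbf 1-u .
$$

Properties (i) and (iii) are immediate. Property (ii) follows from Theorem 2.3, because

$$
\dim\sigma+1\le\beta(W(\sigma))/5<\beta(W(\sigma))/4 .
$$

We obtain $u\in U$ and $S\in\mathcal S$ with $u_v=1$ on $S$. Now use (3). **Q.E.D.**

As a simple illustration, let $\mathcal S$ be the family of bases of a matroid on $V$ with rank function $r$. Let $\sigma$ be a bounded face and $W=W(\sigma)$. By (5) and the greedy algorithm, a point of $\sigma$ takes at most $r(V)-r(V\setminus W)$ distinct positive values. Since $\sigma$ lies in a hyperplane $c(S)=1$, we get $\dim\sigma+1\le r(V)-r(V\setminus W)$. So every $y$ in the base polytope satisfies Condition 3.1.

For common bases of *two* matroids, membership of $y$ in the convex hull is not enough. Join two vertices by $q\ge2$ internally disjoint paths, each with $2q-1$ edges. This bipartite graph has $q$ perfect matchings. Each uses the $q$ odd-numbered edges of one path and the even-numbered edges of the others.

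Take $\mathcal K=\mathfrak R^q_+$ with the logarithmic barrier, and $z=\mathbf 1$. Give each odd-numbered edge of path $a$ the $a$-th unit vector divided by $q$, and give all other edges the zero vector. Then $\epsilon=1/q$, and the average matching has load $\mathbf 1/q$. Yet the load of every perfect matching is a unit vector.

Partitions into bases are also common bases of two matroids. We therefore need to exploit their special structure.

# 4 Duality and the dimension bound

Suppose now that $E\neq\emptyset$ is a disjoint union of $k$ bases of $M$, and let $r$ be the rank function. Put $V=E\times\{1,\dots,k\}$. Let $\mathcal S$ consist of the sets $\bigcup_j(B_j\times\{j\})$, where $(B_1,\dots,B_k)$ is a partition of $E$ into bases.

Let $c$ be in the relative interior of a bounded face of $\mathcal B$, with support $W$. Write $W_j=\{e\mid(e,j)\in W\}$. Call a partition into bases *optimal* if it has minimum $c$-cost. By (5),

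$$
\text{every pair in } W\text{ is used by some optimal partition.} \tag{6}
$$

By Edmonds' matroid intersection theorem [10], the convex hull of the incidence vectors of $\mathcal S$ consists of all $x$ such that each column $x_{\cdot j}$ lies in the base polytope of $M$ and $\sum_jx_{ej}=1$ for all $e$. Dualizing these last equations gives multipliers $\alpha\in\mathfrak R^E$ with the following property. If

$$
w_j(e):=\alpha(e)+c_{ej},
$$

then in every optimal partition the $j$-th part is a basis of minimum $w_j$-weight. Note that $w_j\ge\alpha$, with strict inequality exactly on $W_j$.

Each nonzero entry of $c$ is the difference of a number in $\Lambda^+$ and a number in $\Lambda^-$, where

$$
\Lambda^+:=\{w_j(e)\mid(e,j)\in W\},\qquad\Lambda^-:=\{\alpha(e)\mid(e,j)\in W\}.
$$

We shall show that there are few such numbers.

Recall that if $B$ is a minimum basis for a weight $w$, then $B\cap\{w\le t\}$ spans $\{w\le t\}$ for every $t$, and likewise with strict inequalities. This has two consequences:

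(G1) the number $|B\cap\{w=t\}|$ is the same for all minimum bases $B$;

(G2) the heaviest elements of a circuit cannot all belong to one minimum basis.

Fix an optimal partition $(B_1,\dots,B_k)$, and put

$$
T_j:=B_j\cap W_j,\qquad a_{ij}:=|B_i\cap W_j|,\qquad\text{so that}\quad\sum_{i,j}a_{ij}=|W| .
$$

For a real number $t$ let $A_t=\{\alpha<t\}$ and $N_t=\{\alpha=t\}$. Let $r_t(Y)=r(Y\cup A_t)-r(A_t)$ be the rank after contracting $A_t$, and define

$$
B_j^t:=(B_j\cap N_t)\setminus W_j,\qquad n_j(t):=|B_j^t|-r_t(B_j^t)\ge0 .
$$

Thus $B_j$ is the disjoint union of $T_j$ and the sets $B_j^t$. Sums over $t$ run over the values of $\alpha$.

An element of $N_t\setminus W_j$ has $w_j$-weight $t$. It is therefore spanned by $B_j\cap\{w_j\le t\}$, which is a subset of $A_t\cup B_j^t$. Hence

$$
r_t(B_j^t)=r_t(N_t\setminus W_j). \tag{7}
$$

In particular $r_t(B_j^t)\ge r_t(N_t)-|N_t\cap W_j|$. Since $\sum_tr_t(N_t)=r(E)\ge\sum_t|B_j^t|$, we obtain

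$$
\sum_tn_j(t)\le|W_j| . \tag{8}
$$

The next lemma compares two parts, and it relies on both being bases of the same matroid.

**Lemma 4.1** *For all $i,j\in\{1,\dots,k\}$,*

$$
|T_i|+\sum_t\left(n_i(t)-n_j(t)\right)_+\le a_{ij}+a_{ji}. \tag{9}
$$

**Proof.** For $i=j$ this holds because $|T_i|=a_{ii}$. Let $i\ne j$, and put

$$
P_t=B_i^t\setminus W_j,\qquad Q_t=B_j^t\setminus W_i .
$$

On $P_t\cup Q_t$ we have $w_i=w_j=t$. On $T_i\setminus W_j$ we have $w_i>w_j$, and on $T_j\setminus W_i$ we have $w_j>w_i$. For each $t$ choose the larger of $P_t$ and $Q_t$, breaking ties arbitrarily. Let $Y$ be the union of the chosen sets with $T_i\setminus W_j$ and $T_j\setminus W_i$.

We claim that $Y$ is independent. Suppose that it contains a circuit, and let $t$ be the largest value of $\max\{w_i,w_j\}$ on that circuit. By symmetry we may assume that $P_t$ was chosen at level $t$, or that both sets are empty. If the circuit has elements with $w_i=t$, then they all lie in $P_t\cup(T_i\setminus W_j)\subseteq B_i$. This contradicts (G2) for $w_i$. Otherwise its heaviest elements for $w_j$ satisfy $w_j=t>w_i$, so they all lie in $T_j\setminus W_i\subseteq B_j$. This contradicts (G2) for $w_j$, and the claim follows.

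Thus $|Y|\le r(E)$. On the other hand,

$$
|T_j\setminus W_i|+\sum_t|Q_t|=|B_j\setminus W_i|=r(E)-a_{ji}.
$$

Subtracting gives

$$
|T_i\setminus W_j|+\sum_t(|P_t|-|Q_t|)_+\le a_{ji}. \tag{10}
$$

Next, $Q_t\subseteq N_t\setminus W_i$ and $Q_t\subseteq B_j^t$. So (7) yields $r_t(B_i^t)\ge r_t(Q_t)\ge|Q_t|-n_j(t)$, and hence

$$
n_i(t)-n_j(t)\le|B_i^t|-|Q_t|=|B_i^t\cap W_j|+|P_t|-|Q_t| .
$$

Take positive parts and sum over $t$. Inequality (9) now follows from (10) and the identity $|T_i\cap W_j|+\sum_t|B_i^t\cap W_j|=a_{ij}$. **Q.E.D.**

**Lemma 4.2** *We have $|\Lambda^+|\le3|W|/k$ and $|\Lambda^-\setminus\Lambda^+|\le2|W|/k$.*

**Proof.** Let $t=w_i(e)$ with $(e,i)\in W$, and suppose that $t$ is not a value of $w_i$ on $T_i$. We show that $n_i(t)\ge1$.

We have $e\notin B_i$, and all elements of the circuit in $B_i\cup\{e\}$ have $w_i$-weight at most $t$. By (6), $e$ belongs to some minimum $w_i$-basis. So by (G2) the circuit has a second element $e'$ of weight $t$. Since $e'\notin T_i$, it lies in $B_i^t$. As $\alpha(e)<t$, the circuit is contained in $A_t\cup B_i^t$. Thus $e'$ is spanned by $A_t\cup(B_i^t\setminus\{e'\})$, and $n_i(t)\ge1$.

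Consequently, for any fixed $j$,

$$
\begin{aligned}
|\Lambda^+|&\le\sum_i|T_i|+\sum_t\max_in_i(t)\\
&\le\sum_tn_j(t)+\sum_i\Big(|T_i|+\sum_t(n_i(t)-n_j(t))_+\Big)\\
&\le|W_j|+\sum_i(a_{ij}+a_{ji}),
\end{aligned}
$$

by (8) and (9). Summing over $j$ gives $k|\Lambda^+|\le3|W|$.

Now let $t\in\Lambda^-\setminus\Lambda^+$. Then $w_j(e)=t$ holds exactly when $e\in N_t$ and $(e,j)\notin W$. By (G1), all optimal partitions use the same number of such pairs. Every partition uses $|N_t|$ pairs with $e\in N_t$ in total. So all optimal partitions use the same number of pairs $(e,j)\in W$ with $e\in N_t$, and by (6) this number is positive. Hence $t$ is a value of $\alpha$ on $\bigcup_iT_i$.

It follows that $|\Lambda^-\setminus\Lambda^+|\le\sum_i|T_i|$. Summing (9) over all $i$ and $j$ gives $k\sum_i|T_i|\le2|W|$. **Q.E.D.**

**Theorem 4.3** *Suppose that $E\ne\emptyset$ is a disjoint union of $k$ bases of $M$, and let $\mathcal S$ be the family of its partitions into bases. Then every bounded face $\sigma$ of $\mathcal B$ satisfies*

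$$
\dim\sigma+1\le\frac{5}{k}\,|W(\sigma)| .
$$

**Proof.** Let $W=W(\sigma)$ and $q=\lfloor5|W|/k\rfloor$. By Lemma 4.2, every $c$ in the relative interior of $\sigma$ has the form

$$
c_v=\lambda_{p(v)}-\lambda_{p'(v)},\qquad v\in W,
$$

for some $\lambda\in\mathfrak R^q$ and some maps $p,p':W\to\{1,\dots,q\}$. For fixed $p,p'$, these vectors form a subspace of dimension at most $q-1$, because adding a constant to $\lambda$ does not change $c$. There are finitely many choices of $p,p'$. Therefore $\dim\sigma\le q-1$. **Q.E.D.**

**Proof of Theorem 1.1.** We may assume $E\neq\emptyset$. Take a partition of $E$ into $k$ independent sets, and extend each part to a basis by adjoining new parallel copies of elements of $E$. Put $h_{ej}=0$ for the new elements. The enlarged ground set is a disjoint union of $k$ bases.

By Theorem 4.3, the constant vector $y_v=5/k$ satisfies Condition 3.1. Theorem 3.2 therefore gives a partition into bases with the required bound. Deleting the new elements leaves a partition of $E$ into independent sets with the same load. **Q.E.D.**

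Finally, we note that Lemma 3.1 and Theorem 4.3 apply to other highly connected constraints as well. Suppose that $E$ can be partitioned into $k$ independent sets of one matroid and into $q$ independent sets of another. Aharoni and Berger [1] showed that $2\max\{k,q\}$ common independent sets suffice to cover $E$, and Berger and Guo [7] improved this to $k+q$. When $k$ is large compared with $q$, no additional part is needed.

**Corollary 4.4** *Let $M$ and $M'$ be matroids on $E$. Suppose that $E$ has a partition into $k$ independent sets of $M$ and a partition into $q$ independent sets of $M'$, where $k\ge5q$. Then $E$ has a partition into $k$ sets that are independent in both matroids.*

**Proof.** Enlarge $M$ as in the previous proof, and add the new elements to $M'$ as coloops. Let $X$ be the independence complex of the direct sum of $k$ copies of $M'$, realized in the standard simplex of $\mathfrak R^V$. Let $X_\sigma$ be its restriction to $W(\sigma)$, and put $g_v(x)=\max_{v'}x_{v'}-x_v$. Properties (i) and (iii) of Lemma 3.1 are clear.

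The independence complex of a matroid of rank $n\ge1$ is $(n-2)$-connected [8]. The rank of $W(\sigma)$ is at least $|W(\sigma)|/q$, which by Theorem 4.3 is at least $\dim\sigma+1$. So (ii) holds too.

Lemma 3.1 gives $x\in X$ and $S\in\mathcal S$ such that $S$ is contained in the support of $x$. Every part of $S$ is then a basis of the enlarged $M$ and is independent in the enlarged $M'$. Deleting the new elements completes the proof. **Q.E.D.**

## References

[1] R. Aharoni and E. Berger, *The intersection of a matroid and a simplicial complex*, Transactions of the AMS 358, 4895–4917, 2006.

[2] R. Aharoni and P. Haxell, *Hall's theorem for hypergraphs*, Journal of Graph Theory 35, 83–88, 2000.

[3] E. Akbas and S. Sra, *Boolean small-ball inequalities for discrepancy theory*, arXiv:2609.20785, 2026.

[4] N. Alon, *The strong chromatic number of a graph*, Random Structures and Algorithms 3, 1–7, 1992.

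[5] N. Anari and S. Oveis Gharan, *The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP*, arXiv:1412.1143, 2014.

[6] K. Bérczi, S. Liu, V. Reis and J. Tarnawski, *Weighted equitability and matroid-constrained discrepancy*, arXiv:2608.13983, 2026.

[7] E. Berger and H. Guo, *Coloring the intersection of two matroids*, Proceedings of the AMS, 2025.

[8] A. Björner, *The homology and shellability of matroids and geometric lattices*, in Matroid Applications, Cambridge University Press, 226–283, 1992.

[9] P. Brändén, *Hyperbolic polynomials and the Kadison–Singer problem*, arXiv:1809.03255, 2018.

[10] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, 69–87, 1970.

[11] E. Ercan, *Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids*, arXiv:2611.00626, 2026.

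[12] E. Ezeunala and H. Jiang, *Kadison–Singer in deterministic polynomial time*, arXiv:2609.17266, 2026.

[13] O. Friedland, *Variational sparsification, functional Helly theorems, and distance to the cube*, arXiv:2610.36917, 2026.

[14] D.R. Fulkerson, *Blocking and anti-blocking pairs of polyhedra*, Mathematical Programming 1, 168–194, 1971.

[15] N.J.A. Harvey and N. Olver, *Pipage rounding, pessimistic estimators and matrix concentration*, Proceedings of SODA, 926–945, 2014.

[16] G. Kalai and R. Meshulam, *A topological colorful Helly theorem*, Advances in Mathematics 191, 305–311, 2005.

[17] T. Kathuria, *A walk from free probability to matrix discrepancy III: higher rank Kadison–Singer and spectrally thin trees*, arXiv:2609.21279, 2026.

[18] A.W. Marcus, D.A. Spielman and N. Srivastava, *Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem*, Annals of Mathematics 182, 327–350, 2015.

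[19] J. Milnor, *Morse theory*, Princeton University Press, 1963.

[20] Yu. Nesterov, *Lectures on convex optimization*, second edition, Springer, 2018.

[21] Yu. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.

[22] V. Reis and T. Rothvoss, *Linear size sparsifier and the geometry of the operator norm ball*, Proceedings of SODA, 2020.

[23] V. Reis and T. Rothvoss, *Linear-size $\ell_1$ sparsifiers*, arXiv:2606.28147, 2026.

[24] J. Saunderson, *Sparsification of sums with respect to convex cones*, arXiv:2512.21812, 2025.

[25] S. Zhang, *On conically ordered convex programs*, manuscript, The Chinese University of Hong Kong, 2003; revised 2004.
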